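# Fault-Tolerant Node-Weighted Steiner Tree and Steiner Network in Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demaine, Hajiaghayi, and Klein showed that node-weighted Steiner tree has a constant-factor approximation in planar graphs. We show that this remains true when the network must survive regional failures. The input is a planar embedded graph with an explicit list of failure sets, and the surviving terminals must stay connected whichever listed set fails. If every failure set consists of at most $k$ regions, of any size, we obtain a deterministic $O(k+1)$-approximation. The linear dependence on $k$ is best possible unless P = NP. The previous ratio for planar graphs was quadratic in the number of failed edges, and applied only to edge-weighted paths and spanning trees.

The same algorithm handles node-weighted Steiner network, in which each pair of terminals asks for up to $r$ node-disjoint paths. In planar graphs it improves the ratio from $O(r^4\log n)$ to $O(r)$. Both results extend to graphs embedded on any fixed surface. Our constants are large, and we do not improve the known ratios for Steiner tree without failures.

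## 1 Introduction

In the *node-weighted Steiner tree problem*, the input is a graph $G=(V,E)$ with nonnegative node weights $w$ and a set $T$ of terminals. We seek a lightest node set $F\supseteq T$ whose induced subgraph $G[F]$ connects $T$. In general graphs the problem contains set cover, and the $O(\log n)$ ratio of Klein and Ravi [11] is optimal up to a constant factor unless P = NP.

Demaine, Hajiaghayi, and Klein [8] showed that planarity removes the logarithm: a primal-dual algorithm achieves ratio 6. Moldenhauer [12] sharpened the analysis to 3, and Berman and Yaroslavtsev [3] reached 2.4.

A tree does not survive the loss of an internal node. Moreover, a physical network tends to lose many nearby nodes at once, for example in a flood. We therefore study *node-weighted Steiner tree with failures*, following the bulk-robust model of Adjiashvili, Stiller, and Zenklusen [2]. The input now also lists *failure sets* $X\subseteq V$. For $X=\emptyset$ and for each listed $X$, the terminals in $T-X$ must lie in one component of $G[F-X]$. Edge weights and edge failures are modeled by subdividing edges.

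We measure a failure set by its number of regions. Call two nodes of an embedded graph *cofacial* if they lie on a common face. The *regions* of $X$ are the connected components of the cofacial relation on $X$, and $\rho(X)$ denotes their number. Always $\rho(X)\le |X|$. A set that induces a connected subgraph is a single region, however large it is.

**Theorem 1.** *In planar embedded graphs, node-weighted Steiner tree with failures has a deterministic polynomial-time $O(k+1)$-approximation algorithm, where $k$ is the largest number of regions in a listed failure set.*

The running time is polynomial even when $k$ is part of the input. The ratio does not depend on the number of failure sets or on their sizes.

The case $k=0$ is the theorem of [8], though with a worse constant. The improvement is that the ratio stays constant for every fixed $k$. To our knowledge this was not known even for $k=1$, edge weights, and two terminals.

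The closest earlier result is due to Adjiashvili [1]. For edge-weighted planar graphs in which every failure set has at most $\ell$ edges, he gave $O(\ell^2)$-approximations for two cases: connecting two terminals, and connecting all nodes. Since $k\le\ell$, Theorem 1 improves both to $O(\ell)$.

**1.1 Other Graph Classes and Lower Bounds.** The *Euler genus* of a connected, cellularly embedded graph with face set $\Phi$ is $g=2-|V|+|E|-|\Phi|$. Planar embeddings have $g=0$.

**Theorem 2.** *For every fixed $g$, Theorem 1 holds for graphs given with an embedding of Euler genus $g$. The constant in the ratio depends on $g$.*

The dependence on $k$ cannot be sublinear. Also, unlike the result of [8], Theorem 1 does not extend to every family excluding a minor.

**Theorem 3.** *Unless P = NP, the following hold for polynomial-time algorithms for node-weighted Steiner tree with failures, even with two terminals.*

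*(a) For fixed $k\ge5$, ratio $k/2-1$ is not achievable in planar graphs with failure sets of $k$ nodes.*

*(b) No constant ratio is achievable in the $K_5$-minor-free graphs $K_{3,n}$, even if every failure set induces a connected subgraph.*

Part (a) is essentially Adjiashvili's reduction [1]. We prove both parts in Appendix A.

**1.2 Higher Connectivity and Penalties.** A *demand* is a tuple $(s,t,X,j)$, where $X\subseteq V$, the nodes $s,t\notin X$ are distinct, and $j$ is a positive integer. A set $F$ *satisfies* the demand if $G[F-X]$ contains $j$ internally node-disjoint $s$–$t$ paths. In *node-weighted Steiner network with failures*, we are given a list of demands and seek a lightest set satisfying all of them.

In the next three theorems, $G$ is given with a planar embedding, or with an embedding of fixed Euler genus. Every demand has $\rho(X)\le k$ and $j\le r$. All algorithms are deterministic.

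**Theorem 4.** *Node-weighted Steiner network with failures has a polynomial-time $O(k+r)$-approximation algorithm.*

When every $X$ is empty, this is vertex-connectivity survivable network design, and our ratio is $O(r)$. For node-weighted planar graphs, Chekuri, Ene, and Vakilian [5] gave ratio 13 for $r\le2$ and ratio $O(r^4\log n)$ in general. For edge-weighted planar graphs, the best ratio they record is the general $O(r^3\log n)$ bound of Chuzhoy and Khanna [7]. Theorem 4 improves both of the ratios that depend on $n$. We do not claim that $O(r)$ is optimal for this special case.

The dependence on $r$ disappears if we give up a small fraction of the paths.

**Theorem 5.** *For $0<\varepsilon<1$, one can find in polynomial time a set $F$ of weight $O((k+1)/\varepsilon)$ times the optimum such that, for every demand $(s,t,X,j)$, the graph $G[F-X]$ has at least $\lceil(1-\varepsilon)j\rceil$ internally node-disjoint $s$–$t$ paths.*

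In the *prize-collecting* version, any demand may be left unsatisfied for a given penalty, and we minimize weight plus penalties. The case without failures is treated in [8].

**Theorem 6.** *For $r=1$, the prize-collecting version has a polynomial-time $O(k+1)$-approximation algorithm.*

**1.3 The Approach.** We solve the cut relaxation and read its values as lengths in the node–face incidence graph. We cut that graph into pieces of small diameter and buy the nodes that were cut. This step never looks at the demands.

Suppose a failure disconnects the purchased network. Then some system of closed curves separates two terminals while passing only through failed and unpurchased nodes. These curves may be long, but outside the failure they are a mod-2 sum of short pieces. A dimension count shows that $\rho(X)+g+1$ of the pieces suffice. This gives a cut too small for the fractional solution.

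**Related Work.** The decomposition we use is that of Klein, Plotkin, and Rao [10]. Tardos and Vazirani [16] used it to round the multicut relaxation. Reading a fractional connectivity solution as a metric on the dual graph is the idea behind the thin trees of Oveis Gharan and Saberi [14]. Our contribution is Theorem 7 below, which shows that a single decomposition serves all failure sets at once.

Bienstock [4] studied cuts formed by geographic failures in plane graphs. Chekuri and Jain [6] gave polylogarithmic ratios for bulk-robust design in general edge-weighted graphs with bounded failure sets. For edge-disjoint and element-disjoint paths in node-weighted planar graphs, ratio $10r$ is proved in [5]. Neuwohner, Traub, and Zenklusen [13] gave approximation schemes for spanning connectivity problems in planar graphs whose edge costs have bounded ratio.

## 2 Node-Weighted Network Design with Failures in Planar and Bounded-Genus Graphs

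Throughout, $G$ is connected, loopless, and cellularly embedded with Euler genus $g$. Subdividing an edge by a node of weight zero changes neither the optimum nor any value $\rho(X)$. We may therefore assume that the two ends of each demand are nonadjacent. Except in Theorem 6, we assume that the instance is feasible.

We write $n=|V|$, $x(S)=\sum_{v\in S}x(v)$, and $w\cdot x=\sum_v w(v)x(v)$. An *$s$–$t$ separator* is a subset of $V-\{s,t\}$ that meets every $s$–$t$ path of $G$.

**Linear Program.** By Menger's theorem, the following is a relaxation of Steiner network with failures:

$$
\begin{array}{lll}
\text{minimize} & w\cdot x\\
\text{subject to} & x(Y-X)\ge j & \text{for each demand }(s,t,X,j)\text{ and each $s$–$t$ separator }Y,\\
& x(s)=x(t)=1 & \text{for each demand }(s,t,X,j),\\
& 0\le x(v)\le 1 & \text{for each } v\in V.
\end{array}\tag{1}
$$

A violated constraint can be found with one minimum node-cut computation per demand. Hence (1) is solvable in polynomial time.

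**Radial Graph.** A *corner* at a node $v$ is the angle between two consecutive edges around $v$. These two edges are its *sides*, and they coincide if $v$ has degree one. Each corner lies in a face.

The *radial graph* $R$ is the bipartite multigraph on $V\cup\Phi$ that has one edge $v\varphi$ for each corner at $v$ lying in the face $\varphi$. It is connected, has $2|E|$ edges, and embeds on the same surface as $G$. For a set $L$ of edges of $R$, let $V(L)$ denote the nodes *of $G$* incident to $L$.

**Chopping.** Let $\delta$ be a positive integer. To *chop* a connected unweighted graph with width $\delta$, choose a root and an offset $i\in\{0,\dots,\delta-1\}$. Group the nodes $u$ by the value of $\lfloor(\mathrm{dist}(\mathrm{root},u)+i)/\delta\rfloor$, and delete all edges between different groups. The remaining components are the new *pieces*.

We use the following theorem of Klein, Plotkin, and Rao [10].

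**Fact.** *For every $h$ there are positive integers $q$ and $c$ with the following property. Let $H$ be an unweighted graph with no $K_h$ minor. Start with its components as pieces. In each of $q$ rounds, chop every piece with width $\delta$, using any root and offset. Then any two nodes of the same final piece are at distance at most $c\delta$ in $H$.*

Graphs of Euler genus at most $g$ exclude $K_h$ for some $h$ depending only on $g$. We fix the corresponding $q$ and $c$.

**Rounding Algorithm.** The input is a vector $x\in[0,1]^V$ and a number $0<\Delta\le1$.

1. Set $\eta\leftarrow\Delta/((g+1)(c+3))$. Call $v\in V$ *heavy* if $x(v)\ge\eta$, and *light* otherwise.
2. Let $F$ be the set of heavy nodes. For each light $v$, set $a(v)\leftarrow\lfloor n\,x(v)/\eta\rfloor$.
3. Form $H$ from $R$ as follows. Delete the heavy nodes. Replace each edge at a light node $v$ by a path of $a(v)$ edges, contracting the edge if $a(v)=0$. The union of these paths is the *star* of $v$.
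4. Start with the components of $H$ as pieces. Repeat $q$ times, for each current piece:
   - (a) Choose any root. Say that an offset *splits* $v$ if the star of $v$ lies in this piece and meets two groups of the chop of width $n$ with that offset.
   - (b) Chop with the offset that splits the least total weight, and add the split nodes to $F$.
5. Return $F$.

Since $a(v)<n$, the graph $H$ has polynomial size, and the algorithm runs in polynomial time. Since $H$ is a minor of a subdivision of $R$, it has Euler genus at most $g$, so the Fact applies to it.

The main property of $F$ is that every separator of $G[F]$ can be turned cheaply into a separator of $G$.

**Theorem 7.** *The returned set $F$ contains every node $v$ with $x(v)=1$, and*
$$w(F)\le 2q(g+1)(c+3)\,\frac{w\cdot x}{\Delta}.$$
*Moreover, let $s,t$ be distinct nodes with $x(s)=x(t)=1$, and let $X\subseteq V-\{s,t\}$ meet every $s$–$t$ path of $G[F]$. Then $G$ has an $s$–$t$ separator $Y$ with*
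$$x(Y-X)\le(\rho(X)+1)\,\Delta .$$

We first derive the approximation results from Theorem 7.

*Proof of Theorems 4 and 5.* Round an optimal solution $x$ of (1). Suppose that, for a demand $(s,t,X,j)$, the maximum number $p$ of internally disjoint $s$–$t$ paths in $G[F-X]$ is less than $j$.

By Menger's theorem, there is a set $C\subseteq V-\{s,t\}$ of $p$ nodes such that $X\cup C$ meets every $s$–$t$ path of $G[F]$. Note that $\rho(X\cup C)\le k+p$. Let $Y$ be the separator that Theorem 7 gives for $X\cup C$. Then
$$j\le x(Y-X)\le |C|+x(Y-(X\cup C))\le p+(k+p+1)\Delta\le p+(k+j)\Delta. \tag{2}$$

For Theorem 4, take $\Delta=1/(k+r+1)$. Then (2) gives $j<p+1$, a contradiction, so every demand is satisfied.

For Theorem 5, take $\Delta=\varepsilon/(k+1)$. Since $k+j\le(k+1)j$, inequality (2) gives $p\ge(1-\varepsilon)j$.

In both cases the weight bound is that of Theorem 7. □

*Proof of Theorems 1 and 2.* Create the demand $(s,t,X,1)$ for each failure set $X$, including $\emptyset$, and each pair of terminals in $T-X$. Apply Theorem 4 with $r=1$. □

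*Proof of Theorem 6.* For each demand $d=(s,t,X,1)$, add to (1) a variable $z_d\ge0$ whose cost is the penalty of $d$. Replace the constraints for $d$ by the requirement that $x(s)$, $x(t)$, and every $x(Y-X)$ be at least $1-z_d$. This is a relaxation of the prize-collecting problem.

Take an optimal solution $(x,z)$, and round $x'=\min(1,2x)$ with $\Delta=1/(k+2)$. If $z_d\le1/2$, then $x'(s)=x'(t)=1$ and $x'(Y-X)\ge1$ for every $s$–$t$ separator $Y$. By Theorem 7, such a demand is satisfied. The penalties paid are therefore at most twice the fractional penalties, and $w(F)=O(k+1)\,w\cdot x$. □

The rest of this section proves Theorem 7. We begin with what the chopping achieves.

**Lemma 1.** *We have $w(F)\le 2q\,(w\cdot x)/\eta$. Any two faces in the same component of $R-F$ are joined in $R$ by a path $P$ that has no heavy node and satisfies $x(V(P))\le(c/2+1)\eta$.*

*Proof.* A heavy node $v$ has $w(v)\le w(v)x(v)/\eta$.

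Consider a light node $v$ whose star lies in a current piece. Pieces are induced subgraphs of $H$, so the distances from the root to the nodes of the star differ by at most $2a(v)$. Thus at most $2a(v)$ of the $n$ offsets split $v$, a fraction of at most $2x(v)/\eta$. The best offset is no worse than the average one. Each round therefore adds weight at most $2\sum_{v\text{ light}}w(v)x(v)/\eta$, and the weight bound follows.

A star is connected, so it stays within one piece as long as it is not split. The star of $v$ contains the image in $H$ of every face incident to $v$. Hence two faces in the same component of $R-F$ have their images in the same final piece. By the Fact, these images are at distance at most $cn$ in $H$.

Distances in $H$ are the distances in $R$ without its heavy nodes, when each edge at $v$ has length $a(v)$. So the two faces are joined by a simple path $P$ without heavy nodes such that $\sum_{v\in V(P)}2a(v)\le cn$. Since $|V(P)|\le n$,
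$$x(V(P))\le\sum_{v\in V(P)}(a(v)+1)\frac{\eta}{n}\le\Big(\frac c2+1\Big)\eta. \qquad □$$

Nodes with $x(v)=1$ are heavy, so Lemma 1 proves the first sentence of Theorem 7. Now fix $s$, $t$, and $X$ as in that theorem.

We add edge sets modulo 2. An edge set is *even* if every node has even degree in it. For $D\subseteq E$, let $\partial D$ be the set of corners with exactly one side in $D$, viewed as edges of $R$. The map $\partial$ is linear and has two further properties:

- The set $\partial D$ is even, because membership in $D$ changes an even number of times around any node or face.
- A node $v$ belongs to $V(\partial D)$ exactly when $D$ contains some but not all of the edges at $v$.

A *barrier* is a set $\partial D$ where $D$ contains every edge at $s$ and no edge at $t$.

**Lemma 2.** *If $Z$ is a barrier, then $V(Z)$ is an $s$–$t$ separator. Conversely, every $s$–$t$ separator contains $V(Z)$ for some barrier $Z$.*

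*Proof.* Let $Z=\partial D$ be a barrier. Then $s,t\notin V(Z)$. An $s$–$t$ path starts with an edge in $D$ and ends with an edge outside $D$, so one of its internal nodes is in $V(Z)$.

Conversely, let $Y$ be a separator, and let $S$ be the node set of the component of $G-Y$ containing $s$. Let $D$ consist of the edges with an end in $S$. A node in $S$ has all of its edges in $D$. A node outside $S\cup Y$, such as $t$, has none. So $\partial D$ is a barrier and $V(\partial D)\subseteq Y$. □

Let $\mathcal Z$ be the space of even edge sets $L$ of $R$ with $s,t\notin V(L)$. Let $\mathcal B\subseteq\mathcal Z$ be the subspace of sets $\partial D$ where $D$ has no edge at $s$ or $t$. Adding a member of $\mathcal B$ to a barrier gives a barrier, and the sum of two barriers lies in $\mathcal B$.

**Lemma 3.** $\dim(\mathcal Z/\mathcal B)\le g+1$.

*Proof.* Since $R$ is connected, its even edge sets form a space of dimension
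$$2|E|-|V|-|\Phi|+1=|E|-1+g.$$
Since $G$ is connected, the kernel of $\partial$ is $\{\emptyset,E\}$, so its image has dimension $|E|-1$. Hence $\mathcal Z\cap\operatorname{im}\partial$ has codimension at most $g$ in $\mathcal Z$.

Suppose $\partial D\in\mathcal Z$. Then $D$ contains all or none of the edges at $s$, and likewise at $t$. Replacing $D$ by $E-D$ if necessary, we may assume that it has no edge at $t$. So $\partial D$ is either a barrier or a member of $\mathcal B$. Thus $\mathcal B$ has codimension at most 1 in $\mathcal Z\cap\operatorname{im}\partial$. □

Let $R_X$ be the subgraph of $R$ formed by the edges at nodes of $X$, and let $\Phi_X$ be the set of faces in it. Two nodes of $X$ have a common neighbor in $R_X$ exactly when they are cofacial. Therefore $R_X$ has exactly $\rho(X)$ components.

A *link* is an edge set $L$ of $R$ with the following two properties:

1. $V(L)$ has no heavy node, and $x(V(L))\le(c+3)\eta$.
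2. Every node of $R$ with odd degree in $L$ belongs to $\Phi_X$.

**Lemma 4.** *Some barrier is a sum of links and of edges of $R_X$.*

*Proof.* Since $s,t\in F$ and $X$ meets every $s$–$t$ path of $G[F]$, the set $X\cup(V-F)$ is an $s$–$t$ separator. By Lemma 2, it contains $V(Z)$ for some barrier $Z$.

Remove the edges of $R_X$ from $Z$. The remaining edges lie in $R-F$, and all their odd-degree nodes are in $\Phi_X$. They can therefore be partitioned into cycles and into paths with both ends in $\Phi_X$. It suffices to write each such path or cycle $W$ as a sum of links.

Write $W=\varphi_0v_1\varphi_1\cdots v_b\varphi_b$, where the $\varphi_i$ are faces and $\varphi_b=\varphi_0$ if $W$ is a cycle. All the $\varphi_i$ lie in one component of $R-F$. Let $P_i$ be a path from $\varphi_0$ to $\varphi_i$ as in Lemma 1, taken to be empty when $\varphi_i=\varphi_0$. Let $W_i$ consist of the two edges of $W$ at $v_i$. Then
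$$W=P_b+\sum_{i=1}^{b}\,(P_{i-1}+W_i+P_i).$$

The path $P_b$ is empty or has both ends in $\Phi_X$, so it is a link. Each term in parentheses is the mod-2 edge set of a closed walk, so it is even. The node $v_i$ is not in $F$, so it is light. Hence the term has no heavy node, and its nodes have total $x$-value at most $2(c/2+1)\eta+\eta=(c+3)\eta$. So it is a link too. □

We can now finish the proof of Theorem 7. Among all barriers $Z$ and all representations
$$Z=Z_0+L_1+\dots+L_m,$$
where $Z_0\subseteq E(R_X)$ and each $L_i$ is a link, choose one with $m$ minimum. One exists by Lemma 4.

**Lemma 5.** $m\le\rho(X)+g+1$.

*Proof.* For $I\subseteq\{1,\dots,m\}$, let $L_I=\sum_{i\in I}L_i$. Let $O_I\subseteq\Phi_X$ be the set of odd-degree nodes of $L_I$. Call $I$ *balanced* if $O_I$ has an even number of nodes in each component of $R_X$. This imposes $\rho(X)$ linear conditions, so the balanced sets form a space of dimension at least $m-\rho(X)$.

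Fix a spanning tree in each component of $R_X$. For balanced $I$, there is a unique set $J_I$ of tree edges whose odd-degree nodes are exactly $O_I$. By uniqueness, $J_I$ depends linearly on $I$.

The set $L_I+J_I$ is even. It avoids $s$ and $t$, because these nodes are heavy and are not in $X$. Thus $I\mapsto L_I+J_I$ is a linear map from the balanced sets to $\mathcal Z$.

Suppose $m-\rho(X)>g+1$. By Lemma 3, some nonempty balanced $I$ has $L_I+J_I\in\mathcal B$. Then
$$Z+L_I+J_I=(Z_0+J_I)+\sum_{i\notin I}L_i$$
is a barrier represented with fewer than $m$ links, a contradiction. □

Let $Y=V(Z)$, which is an $s$–$t$ separator by Lemma 2. Since $V(Z_0)\subseteq X$, every node of $Y-X$ lies in some $V(L_i)$. Therefore
$$x(Y-X)\le(\rho(X)+g+1)(c+3)\eta\le(\rho(X)+1)(g+1)(c+3)\eta=(\rho(X)+1)\Delta .$$
This proves Theorem 7. □

**Corollary 1.** *On planar embedded graphs, and on graphs embedded on any fixed surface, the relaxation (1) has integrality gap $O(k+r)$ when every demand has $\rho(X)\le k$ and $j\le r$.*

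## A Hardness of Steiner Tree with Failures

We prove Theorem 3. In both reductions the terminals are $s$ and $t$, and we may assume that a solution contains every node of weight zero.

*Part (a).* Guruswami, Sachdeva, and Saket [9] proved the following. For every $k\ge4$ and $\varepsilon>0$, minimum-weight vertex cover in $k$-uniform $k$-partite hypergraphs, with the partition given, is NP-hard to approximate within $k/2-1+1/(2k)-\varepsilon$.

Take such a hypergraph with parts $U_1,\dots,U_k$. Build $k$ internally disjoint $s$–$t$ paths of zero-weight nodes. The $i$th path has an internal node $a_u$ for each $u\in U_i$, with one further node between consecutive ones. For each $u$, add a node $b_u$ that has the weight of $u$ and the same two neighbors as $a_u$. The resulting graph is planar.

For each hyperedge $e$, list the failure set $\{a_u:u\in e\}$. It breaks each of the $k$ paths in exactly one place. So $s$ and $t$ stay connected exactly when the solution contains $b_u$ for some $u\in e$. Solutions thus correspond to vertex covers of the same weight.

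*Part (b).* Take a set-cover instance with sets $S_1,\dots,S_n$. Form $K_{3,n}$ with zero-weight nodes $s,t,a$ on one side and unit-weight nodes $v_1,\dots,v_n$ on the other. This graph has treewidth at most 3, so it has no $K_5$ minor.

For each element $e$, list the failure set $\{a\}\cup\{v_i:e\notin S_i\}$, which induces a connected subgraph. After this failure, $s$ and $t$ are connected exactly when the solution contains some $v_i$ with $e\in S_i$. Solutions thus correspond to set covers of the same size. Set cover has no constant-factor approximation unless P = NP [15]. □
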